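# EFFICIENT ESTIMATION OF A STICK-BREAKING PRIOR FROM A SINGLE SAMPLE

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be drawn from a stick-breaking random distribution with nonatomic base measure and i.i.d. sticks of law $F_\theta$. The family $\{F_\theta\}$ is finite-dimensional and regular (beta and probit-normal families qualify), and the true $\theta$ is an interior point. We prove that (1) the ties in the sample are locally asymptotically normal at rate $(\log n)^{1/2}$, (2) the information matrix is always positive definite, although the order of the sticks is hidden, and (3) the maximum likelihood estimator is efficient and the posterior of $\theta$ is asymptotically normal. In one-parameter families we determine when the number of distinct observations yields an efficient estimator. We also show that, over nonparametric neighborhoods of a Dirichlet process, the mean stick cannot be estimated uniformly at this rate.

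*Key words and phrases.* Stick-breaking prior, Dirichlet process, local asymptotic normality, Bernstein–von Mises theorem, Bernoulli sieve.

## 0. Summary

Korwar and Hollander (1973) found that a single sample from a Dirichlet process with nonatomic parameter reveals its total mass $\alpha$: the number $D(n)$ of distinct observations satisfies $D(n)/\log n\to\alpha$ a.s. They proposed several estimators without comparing their efficiency. For the Dirichlet process that comparison is simple, because $D(n)$ is sufficient (Ewens (1972)).

The mass $\alpha$ is the parameter of one particular stick law, Beta$(1,\alpha)$. Other stick laws are in common use (Hjort (2000), Ishwaran and James (2001), Rodríguez and Dunson (2011)), and their parameters are fitted to the ties in a sample (Rodríguez and Quintana (2015)). We ask how accurately this can be done.

The difficulty is that a sample shows the weights but not the order in which they were broken off. Outside the i.i.d. case this loss can be total: sticks alternating between $1/4$ and $2/3$ give the same set of weights as sticks all equal to $1/2$. We show that in a regular family of i.i.d. sticks (Definition 1.2) it costs at most a constant factor of information. The main results are Theorems 3.3, 4.1 and 4.2. They assume that the ties are observed exactly and that the model generated the data.

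Likelihood asymptotics are known for the Pitman–Yor process, whose likelihood is a product (Franssen and van der Vaart (2022), Koriyama, Matsuda and Komaki (2022)). For general i.i.d. sticks, work on the Bernoulli sieve gives limit laws for counts of occupied boxes (Gnedin (2004), Gnedin, Iksanov, Negadajlov and Rösler (2009)). We know of no earlier asymptotic theory for the likelihood itself.

## 1. Preliminaries

**DEFINITION 1.1.** Let $F$ be a distribution on $(0,1)$ and $H$ a nonatomic distribution on a standard Borel space. Let the *sticks* $W_j$ be i.i.d. $F$, and let $V_j$ be i.i.d. $H$, independent of the sticks. Put
$$T_0=1,\qquad T_j=T_{j-1}(1-W_j),\qquad p_j=W_jT_{j-1},\qquad P=\sum_{j\ge1}p_j\delta_{V_j}.$$
Given $P$, the observations $X_i$ are i.i.d. $P$. We write $\Pi_n$ for the partition of $\{1,\dots,n\}$ into classes of tied observations.

Given $\Pi_n$, the distinct observations are i.i.d. $H$, since the $V_j$ are independent of the indices sampled. The likelihood for $F$ is therefore the probability of $\Pi_n$. Probability is denoted by $Q$, and $\xi=-\log(1-W)$, $\mu=E\xi$.

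**DEFINITION 1.2.** Let $\Theta\subset\mathbb R^d$ be a compact rectangle, and let $x(w)=1-\log w-\log(1-w)$. A family of strictly positive densities $f_\theta$ on $(0,1)$ is *smooth* if $\log f_\theta(w)$ is $C^2$ in $\theta$ and, for some $\kappa>0$ and $C<\infty$,
$$f_\theta(w)\le C\{w(1-w)\}^{\kappa-1},\qquad |\nabla\log f_\theta(w)|+|\nabla^2\log f_\theta(w)|\le Cx(w)^C .$$
It is *regular* if, in addition, $\theta\mapsto F_\theta$ is one-to-one and $g_\theta=\nabla\log f_\theta$ has a nonsingular covariance matrix under $F_\theta$.

Beta, probit-normal and logit-normal families are regular on compact rectangles of their parameters. A *score* at a member $F$ of a smooth family is any $g$ with $Eg(W)=0$ and $|g|\le Cx^C$ for some $C$. Every score is the logarithmic derivative at $t=0$ of a smooth family, namely $f_t\propto f/(1+e^{-2tg})$, $|t|\le1$.

**THEOREM 1.1** (Sethuraman (1994); McCloskey, see Pitman (2006)). *If $F$ is Beta$(1,\alpha)$, then $P$ is a Dirichlet process with parameter $\alpha H$. Given the ranked weights, $p_1,p_2,\dots$ is then a size-biased permutation of them.*

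**THEOREM 1.2** (Gnedin and Pitman (2005)). *A partition with class sizes $n_1,\dots,n_k$ has probability*
$$\sum_\sigma\prod_{i=1}^k\frac{E\,W^{n_{\sigma(i)}}(1-W)^{r_{i+1}}}{1-E(1-W)^{r_i}},\qquad r_i=\sum_{l\ge i}n_{\sigma(l)},$$
*where $\sigma$ runs over all permutations. In particular,*
$$\pi_r:=E\sum_jp_j^r=\frac{EW^r}{1-E(1-W)^r}.\tag{1.1}$$

**THEOREM 1.3** (Gnedin (2004); Gnedin et al. (2009)). *If $F$ has a density, $E\xi^2<\infty$ and $E|\log W|<\infty$, then $(D(n)-\mu^{-1}\log n)/\sqrt{\log n}$ converges in law to $N(0,\mu^{-3}\operatorname{Var}\xi)$.*

**THEOREM 1.4** (Hájek; see Ibragimov and Has'minskii (1981), Section II.12). *Suppose that a sequence of experiments is locally asymptotically normal at $\theta_0$, with rate $r_n$ and nonsingular information $\mathcal I$. For a differentiable real function $\psi$, any estimators $\hat\psi_n$, and any neighborhood $U$ of $\theta_0$,*
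$$\liminf_n\ \sup_{\theta\in U}\ r_n^2E_\theta(\hat\psi_n-\psi(\theta))^2\ge\nabla\psi(\theta_0)^T\mathcal I^{-1}\nabla\psi(\theta_0).$$

## 2. The ranked sticks

In this section $F$ belongs to a smooth family. The positive constants $C,c$ may change from line to line and do not depend on $\theta$. Fix $0<\gamma<\min(\kappa,1)$. Then $EW^{-\gamma}+E(1-W)^{-\gamma}\le C$ and $E(1-W)^\gamma\le\rho$ for some $\rho<1$.

Extend the sticks to an i.i.d. sequence indexed by $\mathbb Z$, keeping $T_0=1$ and the recursions of Definition 1.1. The weights are a.s. distinct. Put $M_m=\inf_{j\le m}p_j/T_m$, so that
$$M_m=\min(M_{m-1},W_m)/(1-W_m).\tag{2.1}$$
Call $m$ a *cut* if $M_m\ge1$. At a cut, every earlier weight exceeds every later one. By (2.1), the subsequent cuts depend only on the subsequent sticks. A *block* consists of the indices $s<j\le t$ between consecutive cuts $s,t$, together with their sticks.

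**LEMMA 2.1.** (i) *$Q\{0\text{ is a cut}\}\ge c$, and $Q\{\text{no cut among }1,\dots,l\}\le Ce^{-cl}$.*

(ii) *If $\Phi$ is a function of the blocks meeting $(-\infty,0]$ and $\Phi'$ is a function of the blocks meeting $(l,\infty)$, then $|\operatorname{Cov}(\Phi,\Phi')|\le Ce^{-cl}\|\Phi\|_4\|\Phi'\|_4$.*

**PROOF.** For $i\ge0$ we have
$$Ep_{-i}^{-\gamma}\le C\rho^i,\qquad\text{and hence}\qquad EM_0^{-\gamma}\le C.\tag{2.2}$$
Let $v_m=M_m^{-\gamma}$. By (2.1), $E[v_m\mid W_j,\,j<m]\le\rho v_{m-1}+C$. If $v_{m-1}$ is below any fixed bound, then $m$ is a cut whenever $W_m$ is close enough to $1$, and this has probability at least $c$. The first assertion follows. The same two facts show that, for a large constant $B$ and some $\rho'<1$,
$$E\big[(B+v_m)1\{m\text{ is not a cut}\}\mid W_j,\,j<m\big]\le\rho'(B+v_{m-1}).$$
Iteration gives the exponential bound.

For (ii), recompute $\Phi$ with the sticks after $l/2$ resampled, and recompute $\Phi'$ with the remaining sticks resampled. The two new variables are independent and have the original laws. The first is unchanged if there is a cut in $[0,l/2]$. The second is unchanged if the old and new sequences share a cut in $(l/2,l]$. The minimum of two solutions of (2.1) is again a solution, so the argument for (i) bounds both failure probabilities by $Ce^{-cl}$. Hölder's inequality completes the proof. □

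Rearrange the weights of each block in decreasing order and call the resulting sequence $(q_k)$. Put
$$R_k=\sum_{i>k}q_i,\qquad Z_k=q_k/R_{k-1}.$$
The *ranked sticks* $Z_k$ form a stationary sequence. If $s<t$ are cuts, then $Z_{s+1},\dots,Z_t$ are functions of $W_{s+1},\dots,W_t$ alone.

Under $Q^+=Q(\,\cdot\mid0\text{ is a cut})$, the sticks with $j\ge1$ are i.i.d. $F$, and $q_1,q_2,\dots$ are the ranked weights of $P$. We realize Definition 1.1 under $Q^+$. Moment bounds and convergence in probability pass from $Q$ to $Q^+$, by Lemma 2.1(i). So do central limit theorems for the sums below, because declaring $0$ a cut changes only finitely many of $Z_1,Z_2,\dots$.

Call a function $\Phi$ of the sticks *local* if there are bounded functions $\Phi^l$ of $(W_j)_{|j|\le l}$, not depending on $\theta$, such that for every $p<\infty$
$$\|\Phi\|_p\le C_p,\qquad\|\Phi-\Phi^l\|_p\le C_pe^{-c_pl}.$$
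Write $\Phi_k$ for $\Phi$ shifted by $k$. For a score $g$, the variable $g(W_0)$ is local. By Lemma 2.1(i), so is every bounded function of finitely many $Z_k$ and cut indicators: compute it as if $-l-1$ were a cut, and set it to zero if the required blocks do not end by $l$.

**LEMMA 2.2.** *Let $\Phi$ be local, possibly vector-valued.*

(i) *$\|\sum_{k=1}^N(\Phi_k-E\Phi)\|_p\le C_p\sqrt N$. This sum divided by $\sqrt N$ is asymptotically normal, and its covariance converges. The same holds for sums over the multiples of a fixed integer.*

(ii) *$E_\theta\Phi$ is $C^1$ in $\theta$, and*
$$\nabla E_\theta\Phi=\sum_{j\in\mathbb Z}E_\theta[\Phi\,g_\theta(W_j)^T]=\lim_N\frac1N\operatorname{Cov}\Big(\sum_{k=1}^N\Phi_k,\sum_{j=1}^Ng_\theta(W_j)\Big).$$
*Moreover $|\nabla E_\theta\Phi|\le C\|\Phi\|_2^{1/2}$, where $C$ depends on $\Phi$ only through its locality constants.*

**PROOF.** Write $\Phi=\Phi^0+\sum_{l\ge1}(\Phi^l-\Phi^{l-1})$. The shifts of the $l$th term are $2l$-dependent and exponentially small in every $L^p$, which gives (i). The expectation of each term can be differentiated under the integral sign, and the differentiated series converges uniformly. Finally $|E[\Phi g_\theta(W_j)^T]|\le C\min(\|\Phi\|_2,e^{-c|j|})$, because $W_j$ is independent of $\Phi^{|j|-1}$. □

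The cuts cannot be read off from the $Z_k$. The next lemma, on which all the main results rest, says that a large $Z_k$ nearly always indicates one. For $0<\delta<1/2$, call $k$ *marked* if $Z_k>1-\delta$, and put $a_\delta=F(1-\delta,1)$.

**LEMMA 2.3.** *$Q\{0\text{ is a marked cut}\}\ge ca_\delta$, while $Q\{0\text{ is marked and is not a cut}\}\le C\delta^ca_\delta$.*

**PROOF.** If $-1$ is a cut and $W_0>1-\delta$, then $0$ is a cut and $Z_0=W_0$. This proves the first bound.

Let $k$ be marked, so that $R_k<\delta'q_k$ with $\delta'=\delta/(1-\delta)<1$. Let $m=m(k)$ be the largest index with $p_m\ge q_k$. Then $T_m\le R_k<\delta'p_m$, that is, $W_m>1-\delta$.

If $p_j\ge q_k$ for all $j\le m$, then $m$ is a cut and $k=m$. Otherwise some $j<m$ has $p_j\le R_k<\delta'T_{m-1}$, so that $M_{m-1}<2\delta$.

Let $\mathcal S$ be the set of marked non-cuts $k$ with $m(k)=1$. Let $\mathcal C=\{p_j:j\le0,\ p_j<1\}$ and $K=\#\mathcal C$. The values $q_k$, $k\in\mathcal S$, are exactly those $q\in\mathcal C\cup\{W_1\}$ for which
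$$q\le W_1,\qquad 0<\sum_{y\in\mathcal C,\ y<q}y<\delta'q-(1-W_1).\tag{2.3}$$
Thus $\#\mathcal S\le(1+K)1\{M_0<2\delta\}1\{W_1>1-\delta\}$. By stationarity, for bounded $\Phi$,
$$E[\Phi;\ 0\text{ is marked and is not a cut}]=E\sum_{k\in\mathcal S}\Phi_k.\tag{2.4}$$
By (2.2), $K$ has all moments and $Q\{M_0<2\delta\}\le C\delta^\gamma$. Since $W_1$ is independent of $(K,M_0)$, taking $\Phi=1$ gives the second bound. □

The next lemma is a linear form of the fact, due to Gnedin and Pitman (2005), that the numbers $\pi_r$ determine $F$.

**LEMMA 2.4.** *If a finite signed measure $\lambda$ on $(0,1)$ annihilates $w^r-\pi_r\{1-(1-w)^r\}$ for every integer $r\ge2$, then $\lambda$ is a multiple of $F$.*

**PROOF.** Since $\pi_r<1$, the $r$th polynomial has degree exactly $r$. Together with $w$, these polynomials span all polynomials vanishing at $0$. By (1.1), $F$ annihilates them. Choose $b$ so that $\lambda-bF$ also annihilates $w$. Then all moments of $w\,(\lambda-bF)(dw)$ vanish, so $\lambda=bF$. □

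For $r\ge2$ put
$$S^{(r)}=\sum_{i\ge1}(q_i/R_0)^r\in[0,1].$$
This is a function of $Z_1,Z_2,\dots$. It is local, because the terms after the $l$th sum to at most $R_l/R_0$, which is exponentially small in $L^p$ by Lemma 2.1(i).

**COROLLARY 2.5.** *Within a smooth family, the law of $(Z_k)$ determines $F$.*

**PROOF.** Given that $0$ is a marked cut, the later sticks are i.i.d. $F$. By Lemma 2.3, $E[S^{(r)}\mid Z_0>1-\delta]\to\pi_r$ as $\delta\to0$. Apply Lemma 2.4. □

Let $n_{(1)}\ge n_{(2)}\ge\cdots$ be the class sizes of $\Pi_n$, followed by zeros. Put $\hat Z_k=n_{(k)}/\sum_{i\ge k}n_{(i)}$, with $0/0=0$.

**LEMMA 2.6.** (i) *For each $\varepsilon\in(0,1)$, the maximum of $|\hat Z_k-Z_k|$ over $k\le(1-\varepsilon)\mu^{-1}\log n$ is $o_p(n^{-\varepsilon/3})$.*

(ii) *There is $c_0>0$ such that, uniformly in $\theta$, the maximum over $k\le c_0\log n$ exceeds $4n^{-1/8}$ with probability at most $Cn^{-c}$.*

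**PROOF.** Let $\hat p_j$ be the sample frequency of $V_j$, and put $d_n^2=\sum_j(\sqrt{\hat p_j}-\sqrt{p_j})^2$. Then
$$Ed_n^2\le\sum_j\min(1/n,\,2Ep_j)\le C(\log n)/n.$$
Decreasing rearrangement is a contraction in $\ell^2$, and $\sqrt{Z_k}$ is the first coordinate of the normalized vector $(\sqrt{q_i})_{i\ge k}$. Therefore
$$|\hat Z_k-Z_k|\le4d_nR_{k-1}^{-1/2}\le4d_n\big(\min_{1\le j\le k}p_j\big)^{-1/2}.$$
Part (i) follows from $j^{-1}\log p_j\to-\mu$ a.s. For (ii), $Ep_j^{-\gamma}\le C^j$. Markov's inequality then shows that, for small $c_0$, we have $d_n\le n^{-1/4}\le\min_{j\le c_0\log n}p_j$ outside an event of probability $Cn^{-c}$. □

## 3. The information in the ranked weights

Fix $F$ in a smooth family and a vector $g$ of scores. Put
$$I=Egg^T,\qquad A_N=N^{-1/2}\sum_{j=1}^Ng(W_j).$$

For a window $\{1,\dots,L\}$, let $X=\sum_{j=1}^Lg(W_j)$ and $Y=(Z_1,\dots,Z_L)$. Let $s_0$ be the first cut $\ge0$ and $t_0$ the last cut $\le L$. The *interior* of the window is $(s_0,t_0]$, which may be empty. Let $\mathcal O$ consist of $s_0$, $t_0$ and all sticks outside the interior, and put $\Psi_L=E[X\mid Y,\mathcal O]$.

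We use the following product structure. The event that $s<t$ are both cuts is the intersection of an event for $(W_j)_{j\le s}$ and an event for $(W_j)_{s<j\le t}$. Given this event, the sticks in $(s,t]$ are independent of the other sticks. They determine the $Z_k$ in $(s,t]$, while the other sticks determine the other $Z_k$ and the cuts outside $(s,t)$. In particular, $\Psi_L$ is a function of the blocks meeting the window.

**LEMMA 3.1.** *$\|\Psi_L-E[X\mid Y]\|_4\le C$ for all $L$.*

**PROOF.** Take two copies of the stick sequence that are conditionally independent given $Y$, and put primes on the second. Let $s$ and $t$ be the first and last points of $\{0,\dots,L\}$ that are cuts for both copies. If there are none, put $s=\infty$ and $t=-\infty$.

By Lemma 2.3, we can fix $\delta$ so small that the local variable
$$\chi_k=1\{k\text{ is marked}\}\,\big(2\cdot1\{k\text{ is a cut}\}-1\big)$$
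has positive mean. By Lemma 2.2(i), $Q\{\chi_1+\dots+\chi_l\le0\}\le C_pl^{-p}$ for every $p$.

The two copies have the same marked points in the window. If this sum is positive for both, then more than half of the marked points in $\{1,\dots,l\}$ are cuts in each copy, so some point is a cut in both. The same argument applies from the right end. Hence
$$Q\{s>l\}+Q\{t\le L-l\}\le C_pl^{-p},\qquad1\le l\le L.\tag{3.1}$$

Now condition on $Y$, on finite values $s<t$, and on the sticks of both copies outside $(s,t]$. That $s$ and $t$ are the *extreme* common cuts is a condition on those outer sticks only. By the product structure, the two inner segments therefore have the same conditional law. The outer sticks also determine $\mathcal O$ and $\mathcal O'$. It follows that the inner segments contribute nothing to
$$\Psi_L-\Psi_L'=E[X-X'\mid Y,\mathcal O,\mathcal O'].$$
By Hölder's inequality and (3.1),
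$$\|\Psi_L-\Psi'_L\|_4\le2\|g\|_8\sum_{j=1}^L\big(Q\{s\ge j\}^{1/8}+Q\{t<j\}^{1/8}\big)\le C.$$
Averaging over the second copy proves the lemma. □

Comparing two independent copies across a place where they agree is the idea of disagreement percolation (van den Berg (1993)). Here the place of agreement is supplied by the majority count in (3.1).

**THEOREM 3.2.** (i) *The limit $J=J_F(g)=\lim_N\operatorname{Cov}\big(E[A_N\mid q_1,q_2,\dots]\big)$ exists, all expectations being taken under $Q^+$.*

(ii) *Let $N=\lfloor\mu^{-1}\log n\rfloor$. There are functions $\Delta_n$ of $\Pi_n$ that converge in law to $N(0,J)$ and such that the conditional law of $A_N-\Delta_n$ given $\Pi_n$ converges weakly, in probability, to $N(0,I-J)$.*

**PROOF.** By Lemma 3.1 and approximation in $L^4$, there is a bounded Lipschitz function $\varphi_L$ on $[0,1]^L$ with $E\varphi_L(Y)=0$ and $\|\Psi_L-\varphi_L(Y)\|_4\le C$.

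Divide $\mathbb Z$ into consecutive windows of length $L$, and let $X^i,Y^i,\Psi^i_L$ belong to the $i$th window. Put
$$\Delta_{N,L}=N^{-1/2}\sum_{1\le i\le N/L}\varphi_L(Y^i).$$
By Lemma 2.2, $\Delta_{N,L}$ converges in law, and with its second moments, to some $N(0,J_L)$.

Let $\mathcal K_L$ be generated by all the $Z_k$, by the nearest cuts on either side of each multiple of $L$ (both equal to that multiple if it is a cut), and by the sticks between these two cuts. By the product structure, the $X^i$ are independent given $\mathcal K_L$, with means $\Psi_L^i$. Applying Lemma 2.1(ii) to the centered variables $\Psi^i_L-\varphi_L(Y^i)$ gives
$$\limsup_N\big\|E[A_N\mid\mathcal K_L]-\Delta_{N,L}\big\|_2\le CL^{-1/2}.\tag{3.2}$$
The event $\{0\text{ is a cut}\}$ belongs to $\mathcal K_L$, and under $Q^+$ the variable $\Delta_{N,L}$ is a function of the ranked weights. So (3.2) holds under $Q^+$, and it remains true there when $\mathcal K_L$ is replaced by the $\sigma$-field of the ranked weights. This proves (i), and it shows that $J_L\to J$.

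By the ergodic theorem, the conditional covariance of $A_N$ given $\mathcal K_L$ converges to a constant matrix $\Sigma_L$. The sum of the conditional fourth moments of the terms $N^{-1/2}(X^i-\Psi_L^i)$ has expectation $O(1/N)$. By Lyapunov's theorem, the conditional law of $A_N-E[A_N\mid\mathcal K_L]$ converges in probability to $N(0,\Sigma_L)$. The analysis of variance identity and (3.2) give $\Sigma_L\to I-J$.

The law of $\Pi_n$ given the sticks depends only on the ranked weights. Hence the conditional laws above are unchanged if we condition on $\Pi_n$ as well.

Finally, define $\hat\Delta_{n,L}$ like $\Delta_{N,L}$, but with $\hat Z_k$ in place of $Z_k$ and using only the windows with $iL\le(1-1/L)N$. By Lemma 2.6(i), the substitution changes the sum by $o_p(1)$. The omitted windows contribute at most $CL^{-1/2}$ in $L^2$ in the limit. Part (ii) follows with $\Delta_n=\hat\Delta_{n,L_n}$, where $L_n\to\infty$ slowly enough. □

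Thus $J_F$ is a quadratic form on scores, with $0\le J_F(g)\le Eg^2$.

**THEOREM 3.3.** *If $g$ is a real score that is not zero a.e., then $J_F(g)>0$.*

**PROOF.** Suppose that $J_F(g)=0$. Embed $F=F_0$ in a smooth family $F_t$ with score $g$, and let a dot denote the derivative at $t=0$.

Let $\Phi$ be a local function of the sequence $(Z_k)$. In the covariance formula of Lemma 2.2(ii) we may replace $A_N$ by $E[A_N\mid\mathcal K_L]$. Since $J_L\to0$, (3.2) shows that $E_t\Phi$ has derivative zero at $t=0$.

Fix $r\ge2$, write $\pi(t)$ for $\pi_r$ under $F_t$, and take $\Phi=1\{Z_0>1-\delta\}(S^{(r)}-\pi(0))$. Split $E_t\Phi$ according to whether $0$ is a cut, use (2.4), and integrate out the sticks with $j\ge2$. This gives
$$E_t\Phi=Q_t\{0\text{ is a marked cut}\}(\pi(t)-\pi(0))+\int f_t(w)\,E_t\big[h_1(w,\mathcal C)+(\pi(t)-\pi(0))h_2(w,\mathcal C)\big]\,dw,\tag{3.3}$$
where
$$h_1=\sum_q\left\{\frac{\pi(0)(1-w)^r+\sum_{y<q}y^r}{(1-w+\sum_{y<q}y)^r}-\pi(0)\right\},\qquad h_2=\sum_q\frac{(1-w)^r}{(1-w+\sum_{y<q}y)^r}.$$
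Here $q$ runs over the solutions of (2.3) with $W_1=w$, and $y$ runs over $\mathcal C$.

Both functions are bounded in absolute value by $(1+K)1\{M_0<2\delta\}1\{w>1-\delta\}$. By (2.2), restricting $\mathcal C$ to indices $j\ge-l$ changes it with probability at most $C\rho^l$. So $h_1$ and $h_2$ are local, with constants independent of $w$ and $\delta$. By Lemma 2.2(ii), their expectations and the derivatives of their expectations are $O(\delta^c)1\{w>1-\delta\}$.

Differentiate (3.3) at $t=0$ and use Lemma 2.3. For small $\delta$ we obtain
$$|\dot\pi|\le C\delta^c\big(1+E\big[\,|g(W)|\ \big|\ W>1-\delta\big]\big).\tag{3.4}$$

The function $e^{\gamma u}Q\{\xi>u\}$ is positive and continuous, and it tends to zero. There are therefore arbitrarily large $u$ at which it is at least as large as at every later point. For such $u$ we have $Q\{\xi>u+v\mid\xi>u\}\le e^{-\gamma v}$ for all $v\ge0$. With $\delta=e^{-u}$, the conditional expectation in (3.4) is then at most $C(1+u)^C$. Letting $u\to\infty$ gives $\dot\pi=0$.

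This holds for every $r\ge2$. Differentiating (1.1), we see that $g\,dF$ satisfies the hypothesis of Lemma 2.4. Hence $g$ is constant a.e., and so it is zero. □

## 4. Maximum likelihood and the posterior distribution

Let $\ell_n(\theta)$ be the probability of the observed partition, and let $\theta_0$ be interior to $\Theta$. Put
$$\mathcal I=\mathcal I(\theta_0)=\frac{J_{F_{\theta_0}}(g_{\theta_0})}{\mu(\theta_0)},\qquad\Lambda_n(u)=\frac{\ell_n(\theta_0+u/\sqrt{\log n})}{\ell_n(\theta_0)}.$$

**THEOREM 4.1.** *In a regular family, $\mathcal I$ is positive definite. Under $\theta_0$ there are statistics $\Gamma_n$ converging in law to $N(0,\mathcal I)$ such that, for each $u\in\mathbb R^d$,*
$$\log\Lambda_n(u)=u^T\Gamma_n-\tfrac12u^T\mathcal Iu+o_p(1).$$

**PROOF.** Positive definiteness follows from Theorem 3.3.

Generate the sample from independent uniform variables $U_i$, setting $X_i=V_j$ when $T_j<U_i\le T_{j-1}$. Let $\nu_n$ be the first $j$ with $T_j<\min_{i\le n}U_i$. Given the $U_i$, this is a stopping time for the sticks, and $W_1,\dots,W_{\nu_n}$ determine $\Pi_n$. With $\theta=\theta_0+u/\sqrt{\log n}$, it follows that
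$$\Lambda_n(u)=E[\Lambda^*\mid\Pi_n],\qquad\Lambda^*=\prod_{j\le\nu_n}\frac{f_\theta(W_j)}{f_{\theta_0}(W_j)}.$$

For $N=\lfloor\mu^{-1}\log n\rfloor$ we have $\nu_n/N\to1$ in probability. Taylor's formula, the law of large numbers and Kolmogorov's maximal inequality give
$$\log\Lambda^*=v^TA_N-\tfrac12v^TIv+o_p(1),\qquad v=u/\sqrt\mu.$$
Both $\Lambda^*$ and its limit in law have mean one, so $\Lambda^*$ is uniformly integrable.

Let $\psi_B(y)=\min\{B,\exp(v^Ty-\frac12v^TIv)\}$. Then $\limsup_nE|\Lambda^*-\psi_B(A_N)|\to0$ as $B\to\infty$. Since $\psi_B$ is bounded and Lipschitz, Theorem 3.2(ii) gives
$$E[\psi_B(A_N)\mid\Pi_n]=\bar\psi_B(\Delta_n)+o_p(1),$$
where $\bar\psi_B$ is the convolution of $\psi_B$ with $N(0,I-J)$. As $B\to\infty$, $\bar\psi_B(y)\to\exp(v^Ty-\frac12v^TJv)$ uniformly on compact sets. The theorem follows with $\Gamma_n=\Delta_n/\sqrt\mu$. □

Le Cam and Yang (1988) studied the preservation of local asymptotic normality under loss of information, and Bickel and Ritov (1996) proved it for hidden Markov models. In our model the hidden object is a permutation of the weights, and Lemma 3.1 does the work of their forgetting estimates.

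**THEOREM 4.2.** *Let the family be regular, let $\theta_0$ be the true value, and let $\hat\theta_n$ maximize $\ell_n$ over $\Theta$.*

(i) *$\sqrt{\log n}\,(\hat\theta_n-\theta_0)=\mathcal I^{-1}\Gamma_n+o_p(1)$, and this converges in law to $N(0,\mathcal I^{-1})$.*

(ii) *Let $\theta$ have a bounded prior density on $\Theta$ that is continuous and positive at $\theta_0$. Then the total variation distance between the posterior and $N(\hat\theta_n,\mathcal I^{-1}/\log n)$ tends to zero in probability.*

By Theorem 1.4, $\mathcal I^{-1}$ is the efficient covariance. To prove Theorem 4.2 we follow the method of Ibragimov and Has'minskii (1981), which needs two bounds.

**LEMMA 4.3.** *Let $k=d+1$. For every $p$, all large $n$, and all $u\in\sqrt{\log n}\,(\Theta-\theta_0)$,*
$$E\Lambda_n(u)^{1/2}\le C_p(1+|u|)^{-p},\qquad E\big|\nabla\Lambda_n(u)^{1/k}\big|^k\le C.$$

**PROOF.** By Lemma 2.2(ii), the Jacobian of $L^{-1}E_\theta\varphi_L(Y)$ at $\theta_0$ equals $\lim_N\operatorname{Cov}(\Delta_{N,L},A_N)$. By (3.2), this tends to $J$ as $L\to\infty$, so it is nonsingular for some $L$.

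By Corollary 2.5, each $\theta\ne\theta_0$ is separated from $\theta_0$ by the mean of some Lipschitz function of finitely many $Z_j$. These means are continuous in $\theta$. By compactness there is a bounded Lipschitz vector function $\varphi$ of finitely many consecutive $Z_j$ whose mean $m(\theta)$ satisfies
$$|m(\theta)-m(\theta_0)|\ge c|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta.$$

Let $\hat m$ be the average of the shifts of $\varphi$, evaluated at $\hat Z_j$, $1\le j\le c_0\log n$. Lemmas 2.2(i) and 2.6(ii) give $\|\hat m-m(\theta)\|_p\le C_p(\log n)^{-1/2}$ under every $\theta$. For $\theta=\theta_0+u/\sqrt{\log n}$ let $G=\{|\hat m-m(\theta_0)|>c|\theta-\theta_0|/2\}$. The Cauchy–Schwarz and Markov inequalities give
$$E\Lambda_n(u)^{1/2}\le Q_{\theta_0}(G)^{1/2}+Q_\theta(G^c)^{1/2}\le C_p|u|^{-p/2}.$$
The left side is also at most one, which proves the first bound.

For the second, $Q_\theta\{\nu_n\ge j\}\le nET_{j-1}\le n\rho^{j-1}$. We may therefore differentiate term by term over the values of $\nu_n$, obtaining
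$$\nabla\log\ell_n(\theta)=E_\theta\Big[\sum_{j\le\nu_n}g_\theta(W_j)\ \Big|\ \Pi_n\Big].$$
By Burkholder's inequality, the square of its $L^k$ norm is at most $C\sum_jQ_\theta\{\nu_n\ge j\}^{2/k}\le C\log n$. Finally,
$$E_{\theta_0}\big|\nabla\Lambda_n(u)^{1/k}\big|^k=k^{-k}(\log n)^{-k/2}E_\theta|\nabla\log\ell_n(\theta)|^k.\qquad\square$$

**PROOF OF THEOREM 4.2.** Put $h=\Lambda_n^{1/k}$, and tile its domain by rectangles $B$ with sides between $1$ and $2$. Morrey's inequality bounds the Hölder seminorm of $h$ on $B$, of order $1/k$, by $C\|\nabla h\|_{L^k(B)}$.

By Lemma 4.3, $h$ is therefore tight in the space of continuous functions on any compact set. So the expansion in Theorem 4.1 holds uniformly on compact sets.

The same inequality gives, for $0<\varepsilon\le1$,
$$\sup_Bh\le C\varepsilon^{-d}\int_Bh+C\varepsilon^{1/k}\|\nabla h\|_{L^k(B)}.$$
Take $\varepsilon$ to be a negative power of $1+\operatorname{dist}(0,B)$. Lemma 4.3 then gives $E\sup_Bh\le C_p(1+\operatorname{dist}(0,B))^{-p}$ for every $p$. Summing Markov's inequality over the rectangles,
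$$\lim_{b\to\infty}\limsup_nQ\big\{\Lambda_n(u)>|u|^{-d-1}\text{ for some }|u|>b\big\}=0.\tag{4.1}$$

Since $\Lambda_n(0)=1$, (4.1) shows that the maximizer of $\Lambda_n$ is bounded in probability. The uniform expansion and the positive definiteness of $\mathcal I$ then give (i).

Let $\varpi$ be the prior density. The uniform expansion and (4.1) also give
$$\int\Big|\Lambda_n(u)\,\varpi\big(\theta_0+u/\sqrt{\log n}\big)-\varpi(\theta_0)\,e^{u^T\Gamma_n-u^T\mathcal Iu/2}\Big|\,du\to0$$
in probability, the first term being zero outside the domain of $\Lambda_n$. Normalizing and using (i) gives (ii). □

The same expansion provides a test of the Dirichlet hypothesis from one sample. In the Beta$(a,b)$ family, suppose that the true parameter is interior and has $a=1$. Maximizing the expansion with and without this constraint shows that twice the log likelihood ratio converges in law to $\chi^2_1$.

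## 5. The number of distinct observations, and the limits of the parametric rate

In a one-parameter family, the analogue of the Korwar–Hollander estimator is a consistent root $\tilde\theta_n$ of the equation $1/\mu(\theta)=D(n)/\log n$.

**THEOREM 5.1.** *Let the family be regular with $d=1$, let $\theta_0$ be interior, and suppose that $\mu'(\theta_0)\ne0$. The asymptotic efficiency of $\tilde\theta_n$ at $\theta_0$ is*
$$\frac{\operatorname{Cov}(g_{\theta_0}(W),\xi)^2}{J_F(g_{\theta_0})\operatorname{Var}\xi}.$$
*It equals one if and only if $g_{\theta_0}(w)$ is a.e. an affine function of $\log(1-w)$.*

**PROOF.** Write $g=g_{\theta_0}$. By Theorem 1.3, the asymptotic variance of $\sqrt{\log n}\,(\tilde\theta_n-\theta_0)$ is $\mu\operatorname{Var}\xi/\mu'^2$, and $\mu'=\operatorname{Cov}(g,\xi)$. The efficient variance is $\mu/J_F(g)$. This gives the formula.

Let $g^*=\xi-\mu$. Then $\sum_{j\le N}g^*(W_j)=-\log T_N-N\mu$. Both $T_N$ and $R_N$ lie between the values of $T$ at the cuts surrounding $N$, so $\log(T_N/R_N)$ is bounded in $L^2$. Thus this sum is a function of the ranked weights, up to an error bounded in $L^2$.

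For the bilinear form of $J_F$ we conclude that $J_F(g,g^*)=\operatorname{Cov}(g,\xi)$ and $J_F(g^*)=\operatorname{Var}\xi$. By Theorem 3.3, $J_F$ is an inner product. Equality in its Cauchy–Schwarz inequality holds exactly when $g$ is a multiple of $g^*$. □

So counting distinct observations is efficient in the families $f_\theta(w)\propto(1-w)^\theta f(w)$, of which the Dirichlet process is one.

Theorem 3.3 says that every direction carries some information. Our last result shows that there is no uniform lower bound, even for estimating the mean stick.

**THEOREM 5.2.** *Let $F_0$ be Beta$(1,\alpha)$ and let $\varepsilon>0$. Let $\mathcal N$ be the set of distributions $F\ll F_0$ with $|dF/dF_0-1|\le\varepsilon$. Then*
$$\log n\ \inf_{\hat\psi}\ \sup_{F\in\mathcal N}E_F\Big(\hat\psi-\int w\,dF\Big)^2\to\infty,$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

**PROOF.** For a bounded nonzero score $g$, apply Theorems 4.1 and 1.4 to the family $(1+tg)F_0$ with $t$ small. The lower limit in question is at least $\mu\big(\int wg\,dF_0\big)^2/J_{F_0}(g)$. Since $J_{F_0}(g)\le Eg^2$, truncation extends this bound to all nonzero scores. It suffices to make the ratio arbitrarily large.

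For $\lambda>1$ put
$$h(w)=\frac{1\{w>e^{-\lambda}\}}{\lambda w},\qquad g=h-Eh+\alpha^2(\xi-1/\alpha),\qquad G_j=\frac1\lambda\,\#\{i>j:p_i>e^{-\lambda}T_j\}.$$
By Theorem 1.1, the conditional mean of $h(W_{j+1})$, given the ranked weights and $W_1,\dots,W_j$, is $G_j$. Therefore
$$J_{F_0}(g)\le\lim_NN^{-1}\operatorname{Var}\sum_{j=0}^{N-1}(G_j+\alpha^2\xi_{j+1}).$$

The summands are local. By the orthogonality of martingale differences, the limit equals $E\{\zeta+\alpha^2(\xi_1-1/\alpha)\}^2$, where in the two-sided sequence
$$\zeta=\sum_{j\le0}\big(E[G_j\mid W_i,\,i\le1]-E[G_j\mid W_i,\,i\le0]\big).$$

Let $v(y)=\lambda^{-1}E\#\{i\ge1:p_i>e^{y-\lambda}\}$ for $y\ge0$. By Theorem 1.1 the weights have mean density $\alpha p^{-1}(1-p)^{\alpha-1}$. Hence $v(y)=\alpha(1-y/\lambda)^++O(1/\lambda)$ uniformly in $y$, and $v(y)=0$ for $y\ge\lambda$. We have
$$\zeta=\sum_{j\le0}\phi(\log T_j),\qquad\phi(y)=\lambda^{-1}1\{W_1>e^{y-\lambda}\}+v(y+\xi_1)-v(y).$$
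The function $\phi$ vanishes for $y\ge\lambda$, and $|\phi|\le C(1+\xi_1)/\lambda$.

The points $\log T_j$, $j<0$, form a Poisson process of rate $\alpha$ independent of $W_1$. Given $W_1$, the variable $\zeta$ therefore has variance $\alpha\int\phi^2\le C(1+\xi_1)^2/\lambda$ and mean
$$\phi(0)+\alpha\big(1+\lambda^{-1}\log W_1\big)^+-\alpha\int_0^{\xi_1}v(y)\,dy.$$
As $\lambda\to\infty$, this mean converges in $L^2$ to $\alpha-\alpha^2\xi_1$. It follows that $J_{F_0}(g)\to0$.

On the other hand, $Eh=v(0)\to\alpha$ and $\operatorname{Cov}(W,\xi)=(1+\alpha)^{-2}$. Hence
$$\int wg\,dF_0\to-\frac{\alpha}{1+\alpha}+\frac{\alpha^2}{(1+\alpha)^2}=-\frac{\alpha}{(1+\alpha)^2}\ne0.\qquad\square$$

The direction used in this proof adds very small sticks while lowering $\alpha$. Once the order is forgotten, the two changes almost cancel. We do not determine the exact minimax rate over $\mathcal N$.
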